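# On the cooling constant of constrained Metropolis chains for graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Metropolis chain which recolors one vertex at a time in a $K$-colorable graph with degrees at most $\Delta\ge 2$, and charges $c\log(k+1)$ for each monochromatic edge at time $k$. This note asks when $c$ can be chosen independently of the size of the graph. There is a small absolute constant $\gamma>0$ such that, for $K\ge\Delta-\gamma\sqrt\Delta$, any two proper colorings are joined by a path along which at most $\Delta^3$ edges are monochromatic at any time. Every $c<\Delta^{-3}$ then gives strong ergodicity. For $2\le K\le\Delta-\sqrt\Delta$, there are graphs with arbitrarily many vertices $n$ on which $c$ must be $O(1/n)$.

*Keywords:* Constrained simulation; Metropolis algorithm; critical depth; graph recoloring

## 1 Introduction and notations

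Let $G$ be a finite simple graph with vertex set $V$ and degrees at most $\Delta\ge2$, and let $E=\{1,\dots,K\}^V$ be the set of its colorings with $K\ge2$ colors. Write $J(x)$ for the number of monochromatic edges of $x$. We always assume that the set $E_c=\{J=0\}$ of proper colorings is not empty. Given any energy $H:E\to\mathbb R$, two problems arise:

1. Problem **[S]**: sample from the law on $E_c$ proportional to $e^{-H}$.
2. Problem **[M]**: sample from the uniform law on the minimizers of $H$ over $E_c$.

They are studied on a general finite space in (Yao, 2000), with the coloring problem of (Aarts and Korst, 1989) as the example. Let $\pi_\infty$ denote the target law, and let $q$ be the kernel which gives a uniformly chosen vertex a uniformly chosen color. At time $k$ the chain moves from $x$ to $y\ne x$ with probability

$$P_k(x,y)=q(x,y)e^{-[H_k(y)-H_k(x)]^+},\qquad H_k=\beta_k(H+\lambda_kJ). \tag{1}$$

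Both control sequences are positive and $\lambda_k\uparrow\infty$. One takes $\beta_k\equiv1$ for **[S]** and $\beta_k\uparrow\infty$ for **[M]**, so that the invariant laws $\pi_k\propto e^{-H_k}$ tend to $\pi_\infty$. We consider the schedules

$$\beta_k\lambda_k=c\log(k+1),\qquad c>0. \tag{2}$$

The chain is *strongly ergodic* if, in total variation,

$$\lim_{k\to\infty}\sup_\mu\|\mu P_{m+1}\cdots P_k-\pi_\infty\|=0\quad\text{for all }m\ge1. \tag{3}$$

Yao's theorems give (3) for $c<1/(\Delta|V|)$, a bound which vanishes as the graph grows. Our question is how many colors are needed for one value of $c$ to work on all graphs with degrees at most $\Delta$.

A *path* in $E$ changes one vertex at each step. The relevant quantity is the *critical depth*

$$\Gamma(G,K)=\max_{x\in E,\ y\in E_c}\ \ \min_{\text{paths from }x\text{ to }y}\ \ \max_{x'\text{ on the path}}\ [J(x')-J(x)]. \tag{4}$$

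We show that its worst case changes when $\Delta-K$ is of order $\sqrt\Delta$. If $\Delta-K\le\gamma\sqrt\Delta$, then $\Gamma\le\Delta^3$ for every $K$-colorable graph. If $\Delta-K\ge\sqrt\Delta$, then $\Gamma$ can be linear in $|V|$, and Yao's order $1/|V|$ cannot be improved. The constant $\gamma$ is very small, so the upper bound reaches values $K<\Delta$ only for very large $\Delta$.

The role of the critical depth is classical (Hajek, 1988; Holley and Stroock, 1988). For time-dependent energies see (Del Moral and Miclo, 1999), and for spectral conditions on the chain (1) see (Robini et al., 2002). These general results leave the depth of a given landscape to be estimated. For colorings, the complexity of approximating a closely related minimax value is studied in (Hirahara and Ohsaka, 2025).

On the combinatorial side, $E_c$ is connected when $K\ge\Delta+2$ (Jerrum, 1995), and its components for $K=\Delta+1$ are described in (Feghali et al., 2016). Kempe changes are studied for $K=\Delta$ in (Bonamy et al., 2019) and for fewer colors in (De Meyer et al., 2025). Connectivity under Kempe changes does not bound $\Gamma$, since the two 2-colorings of a bipartite expander differ by one such change. We know of no earlier bound on $\Gamma$ that is independent of $|V|$ and valid for general graphs with $K<\Delta$.

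The closest work concerns the existence of one proper coloring. For large fixed $\Delta$, Molloy and Reed (2014) showed that $K$-colorability is decided locally down to about $\Delta-\sqrt\Delta$ colors. Below that, and for $K\ge3$, it is NP-complete (Embden-Weinert et al., 1998). Our upper bound has to start from every coloring, including those in which no vertex can be properly recolored. It borrows the dense decomposition of Reed (1998) and the random generation of repeated colors from (Molloy and Reed, 2002). Our lower bound uses the degree reduction of Embden-Weinert et al.

We write $N(v)$ for the set of neighbors of $v$, and set $N[v]=N(v)\cup\{v\}$ and $\kappa=\Delta-K$. In Sections 2–5, $\Delta$ is larger than a suitable absolute constant and $\kappa\ge0$.

## 2 Main steps

Two proper colorings are *$h$-linked* if one can pass from one to the other by coloring or uncoloring one vertex at a time, through proper partial colorings with at most $h$ uncolored vertices. If each uncolored vertex is left with its last color, this gives a path in $E$ on which $J\le h\Delta$.

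Every graph with degrees at most $\Delta$ is an induced subgraph of a $\Delta$-regular graph to which all its proper colorings extend. Indeed, take two copies, join the two copies of each vertex of degree less than $\Delta$, shift the colors cyclically on the second copy, and repeat. Links restrict to subgraphs, so we may work with regular graphs.

In a $\Delta$-regular graph, put

$$\rho(u,v)=|N[u]\setminus N[v]|,\qquad \sigma(v)=\sum_{u\in N(v)}\rho(u,v).$$

The function $\rho$ is symmetric and satisfies the triangle inequality. An *exit* of $v$ is a pair $(u,w)$ with $u\in N(v)$ and $w\in N(u)\setminus N[v]$. The number $\sigma(v)$ counts the exits of $v$. It also counts the ordered pairs of distinct nonadjacent vertices in $N(v)$.

The upper bound rests on three properties.

**(R1)** Let $\kappa\le10^{-10}\sqrt\Delta$. For any proper colorings $x,y$ and any color $a$, the coloring $x$ is $\Delta^2$-linked to a proper coloring whose class of color $a$ is $y^{-1}(a)$.

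**(R2)** Let $\kappa\le10^{-10}\sqrt\Delta$, let $G$ be $\Delta$-regular and let $V'\subset V$. Suppose that $\sigma(v)\le10^{-6}\Delta^{3/2}$ for every vertex of degree at least $K$ in $G[V']$. Then all proper colorings of $G[V']$ are $3\Delta^2$-linked.

**(R3)** Let $\kappa\le10^{-20}\sqrt\Delta$, let $G$ be $\Delta$-regular and put $m=\lfloor9\Delta/10\rfloor$. There is a proper coloring in which:

- every vertex has a neighbor of each color smaller than its own;
- every vertex $v$ of color above $m$ with $\sigma(v)>10^{-8}\Delta^{3/2}$ has fewer than $K-m$ neighbors of color above $m$.

We will install the first $m$ classes of this reference coloring by (R1), and treat the remaining graph by (R2). Besides Chernoff's bounds and Hall's theorem, we use two known results.

*Independent transversals.* Partition the vertices of a graph with degrees at most $r$, where $r\ge2$. If every part has at least $2r$ vertices, some independent set has exactly one vertex in each part (Haxell, 2001). If every part has at least $2r+1$ vertices, any two such transversals are joined by a sequence of independent transversals, changing one part at a time (Buys et al., 2024).

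*Local lemma* (Erdős and Spencer, 1991). Suppose that each of finitely many events has an associated family of at most $M$ events, and has probability at most $1/(4M)$ conditionally on avoiding any set of events outside that family. Then with positive probability none of the events occurs.

## 3 Cores and free colors

Let $G$ be $\Delta$-regular. Fix $0<\varepsilon\le10^{-6}$ and put $d=\varepsilon\sqrt\Delta$ and $D=300d$, so that $D^2\le10^{-7}\Delta$. Call $v$ *dense* if $\sigma(v)\le d\Delta$.

For vertices $v,z$, each pair in $(N[z]\cap N[v])\times(N[z]\setminus N[v])$ is a non-edge of $N(z)$ or an exit of $v$. Writing $\rho=\rho(v,z)$, we get

$$\rho(\Delta+1-\rho)\le\tfrac12\sigma(z)+\#\{\text{exits }(u,w)\text{ of }v:\ w\in N[z]\}. \tag{5}$$

Hence two dense vertices have $\rho\le3d$ or $\rho\ge\Delta+1-3d$. Choose a maximal family of dense vertices with pairwise $\rho>3d$, and call them *centers*. The *core* of a center $z$ is

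$$Q=\{v:\rho(v,z)\le100d\}.$$

The cores are disjoint and contain all dense vertices. Since $\sigma(z)\le d\Delta$, we have for $t>0$

$$\#\{v\in N[z]:\rho(v,z)\ge t\}\le d\Delta/t,\qquad \#\{v\notin N[z]:\rho(v,z)\le\Delta/2\}\le2d. \tag{6}$$

**Lemma 1** *A core $Q$ has at most $\Delta+1+2d$ vertices. Each $v\in Q$ satisfies $|Q\setminus N(v)|\le D$ and $\sigma(v)\le D\Delta$, and has at most $D$ neighbors in other cores. A set $A\subset Q$ has at most $\Delta/100+D|A|$ neighbors outside $Q$.*

*Proof.* By (6), $|Q\setminus N[z]|\le2d$ and $|N[z]\setminus Q|\le\Delta/100$, and at most $2d$ vertices of $N[z]$ lie in other cores. Each assertion follows because $N[v]$ is obtained from $N[z]$ by replacing at most $100d$ vertices. ■

In particular, an independent subset of a core has at most $D$ vertices and sends at most $D^2$ edges to other cores.

Until the end of Section 4, take $\varepsilon=10^{-6}$ and $F=\lfloor d/1000\rfloor$. In this section we assume $\kappa\le F/4$.

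Fix $W\subset V$ and consider proper colorings $x$ of $G[W]$, the other vertices being uncolored. Two of them are *equivalent* if they are joined by a sequence of such colorings in which each step changes at most $\Delta$ vertices. We will find a coloring with many free colors in every equivalence class.

A color is *free* at $v\in V$ if it does not appear on $N[v]$. Let $f(v)$ be the number of free colors. Call $v$ *poor* if $f(v)<F$, and *lean* if $f(v)<2F$. Let $U(v)$ be the set of colored neighbors of $v$ whose color appears only once on $N(v)$. The number of colors on $N(v)$ is at least $K-1-f(v)$ and at most $(\Delta+|U(v)|)/2$. Thus

$$|N(v)\setminus U(v)|\le2f(v)+F. \tag{7}$$

Write $Q^a$ for the vertices of color $a$ in a core $Q$. The pair $(Q,a)$ is *jammed* if at least $\Delta/50$ edges join $Q$ to poor vertices of color $a$ outside $Q$. Otherwise the vertices of $Q^a$ are *mobile*. A color $b\ne a$ is *admissible* for a mobile vertex of $Q^a$ if:

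- no vertex of color $b$ outside $Q$ is adjacent to $Q^a$;
- $|Q^b|\le20$;
- no poor vertex of color $a$ outside $Q$ is adjacent to $Q^b$.

At most $1+\Delta/100+D^2+|Q|/21+\Delta/50\le\Delta/10$ colors are inadmissible.

Let $s=40$. A *plan* for $x$ is a sequence $(u_i,a_i,b_i)_{i\le s}$, where $u_i$ is a mobile vertex of color $a_i$ in a core $Q_i$ and $b_i$ is admissible for $u_i$. The $b_i$ must be distinct and differ from all the $a_j$. Moreover, if $a_i=a_j$ with $i\ne j$, we require that $Q_i\ne Q_j$ and that no edge joins $Q_i^{b_i}$ to $Q_j^{b_j}$.

**Lemma 2** *A plan can be executed by a random proper recoloring of at most $\Delta$ vertices with the following properties.*

(a) *The colors $a_i,b_i$ are exchanged on $Q_i$. Any other vertex that changes had color $a_i$ and is adjacent to $Q_i^{b_i}$, for some $i$.*

(b) *Fix a sequence and a coloring $x'$. The probabilities of obtaining $x'$, summed over all $x$ for which the sequence is a plan, total at most an absolute constant $C$.*

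*Proof.* Make the exchanges. Let $R$ consist of the vertices outside the exchanged classes which have color $a_i$ and are adjacent to $Q_i^{b_i}$, for some $i$. By the definition of a plan, the coloring is proper off $R$, and no vertex of $R$ was poor. Moreover $R$ lies in

$$Y=\bigcup_i\ \bigcup_{w\in Q_i^{b_i}}\bigl(N[w]\setminus N[u_i]\bigr),\qquad |Y|\le20sD.$$

Split the colors other than the $a_i,b_i$ into $s$ groups so that each vertex of $R$ has at least $F/(2s)$ colors free under $x$ in each group. A random split does this, by Chernoff's bound.

Recolor the vertices of $R$ independently. A vertex of color $a$ chooses uniformly among its free colors in group $\min\{i:a_i=a\}$. Adjacent vertices use different groups, so the result is proper. Only $O(\sqrt\Delta)$ vertices change.

The sequence and $x'$ determine the exchanged classes, and hence $Y$. Then $x$ is determined by $R\subset Y$ and by the former colors on $R$, each among $a_1,\dots,a_s$. Each outcome has probability at most $(2s/F)^{|R|}$. The sum in (b) is therefore at most $(1+2s^2/F)^{20sD}$, which is bounded because $D/F$ is. ■

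Call an exit $(u,w)$ of $v$ *simple* if $u\in U(v)$, $w\in U(u)$ and $x(w)$ appears on $N(v)$. Relative to $v$, an *escape* for $u\in U(v)$ is a color of either of two kinds:

- a color which appears on $N(v)$ and is free at $u$;
- the color $x(w)$, where $(u,w)$ is a simple exit and $u\in U(w)$.

A vertex $u\in U(v)$ has at least $f(u)-f(v)$ escapes. We define four kinds of *flaws*.

**(F1)** $v$ is lean, and at least $100F$ vertices of $U(v)$ have at least $F$ escapes each.

**(F2)** $v$ is lean, and has at least $100F\Delta$ simple exits $(u,w)$ with $w$ not poor.

**(F3)** $v$ is lean, and at least $F$ vertices $u\in U(v)$ are mobile and satisfy $\rho(u,v)\ge\Delta/2$.

**(F4)** At least $\Delta/100$ edges join the core $Q$ to mobile vertices of color $a$ outside $Q$.

The first three are *based* at $v$, and the last at the center of $Q$.

**Lemma 3** *Every equivalence class contains a coloring without flaws.*

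*Proof.* We apply the local lemma to the uniform law on the class. Conditional probabilities are bounded by switchings, as in (Erdős and Spencer, 1991).

A flaw depends only on colors within graph distance 7 of its base. Fix one, and let $\Omega$ consist of the colorings in the class which avoid a given family of flaws based at distance more than 14. For each $x$ having the flaw, we describe a random proper recoloring $\nu(x,\cdot)$ of at most $\Delta$ vertices, all within distance 7 of the base. Such a recoloring preserves $\Omega$. The proportion of $\Omega$ having the flaw is therefore at most

$$\theta=\max_{x'}\sum_x\nu(x,x').$$

At most $\Delta^{16}$ flaws are based within distance 14, so it suffices to prove $\theta\le\Delta^{-17}$. All choices below are successive, and uniform among those allowed.

For (F1)–(F3), the only changes on $N[v]$ will be at $t\le F$ vertices $u_i\in U(v)$. Each passes from its color $a_i$ to a color which remains on another vertex of $N(v)$. In the new coloring $x'$, we then have $f(v)\le3F$, each $a_i$ is free at $v$, and $u_i\notin U(v)$. By (7),

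$$\text{given }x',\text{ there are at most }(21F^2)^t\text{ possible sequences }(u_i,a_i)_{i\le t}. \tag{8}$$

*Flaw (F1).* Let $t=\lceil\log^2\Delta\rceil$. Choose $t$ of the vertices $u_i$ in (F1) and an escape $b_i$ for each, with all $2t$ colors $a_i,b_i$ distinct. Each sequence has probability at most

$$[(100F-2t)(F-2t)]^{-t}\le(50F^2)^{-t}.$$

Exchange $a_i$ and $b_i$ on the component of $u_i$ in the subgraph with these two colors. This component is $\{u_i\}$, or $\{u_i,w_i\}$ with $w_i\notin N[v]$. The operation can be undone from $x'$ and $(u_i,a_i)$. So (8) gives $\theta\le(21/50)^t$.

*Flaw (F2).* With the same $t$, choose exits $(u_i,w_i)$ as in (F2) and colors $b_i'$ free at $w_i$. Require all $3t$ colors $a_i,x(w_i),b_i'$ to be distinct. A given color occurs on at most $2\Delta$ simple exits, so each sequence has probability at most $(50F^2\Delta)^{-t}$.

Give $w_i$ the color $b_i'$, and give $u_i$ the former color of $w_i$. Now $x$ and the choices are determined by $x'$ and $(u_i,a_i,w_i)$. Again $\theta\le(21/50)^t$.

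*Flaw (F3).* Choose $s$ distinct vertices $u_i$ as in (F3). Their colors $a_i$ are distinct. Complete them to a plan with colors $b_i$ which appear on $N(v)$ but not on $Q_i\cap N[v]$. Since $|Q_i\cap N[v]|\le\Delta/2+1+D$, each $b_i$ has at least $\Delta/3$ choices.

Execute the plan. By Lemma 2(a), only the $u_i$ change on $N[v]$. Also $b_i=x'(u_i)$, so (8) and Lemma 2(b) give

$$\theta\le C\left(\frac{21F^2}{(F/2)(\Delta/3)}\right)^{s}=O(\Delta^{-20}).$$

*Flaw (F4).* Choose $s$ of the edges in (F4) whose ends $u_i$ outside $Q$ lie in distinct cores. Each core accounts for at most $D^2$ of these edges, so there are at least $\Delta/200$ choices at each step.

Complete the $u_i$ to a plan and execute it. Each $Q_j^{b_j}$ has at most $20D$ neighbors in other cores, so each $b_i$ has at least $\Delta/2$ choices. The chosen edges and $x'$ determine the plan, and at most $2D\Delta$ edges join $Q$ to other cores. Hence $\theta\le C(800D/\Delta)^s=O(\Delta^{-20})$. ■

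The absence of flaws is a local condition. We now combine it with a count over the whole graph.

**Proposition 1** *Every proper coloring of $G[W]$ is equivalent to one in which:*

(a) *every vertex outside the cores, colored or not, has at least $F$ free colors;*

(b) *for every core $Q$ and color $a$, fewer than $\Delta/100$ edges join $Q$ to vertices of color $a$ in other cores.*

*Proof.* Take a coloring without flaws. For a lean vertex $v$, discard the following exits $(u,w)$ in turn.

| Exits discarded | At most | Reason |
|---|---|---|
| $u\notin U(v)$ | $5F\Delta$ | (7) |
| $u$ has at least $F$ escapes | $100F\Delta$ | no (F1) |
| $w\notin U(u)$ | $7F\Delta$ | (7), as now $f(u)<f(v)+F$ |
| $x(w)$ does not appear on $N(v)$ | $2F\Delta$ | at most $2F$ such colors |
| $u\in U(w)$ | $F\Delta$ | $x(w)$ is an escape |
| $w$ is not poor | $100F\Delta$ | no (F2) |

At most $215F\Delta$ exits are discarded. Call the others *blocked*. A blocked exit is simple, has $f(u)<f(v)+F$, and ends at a poor vertex $w$ with $u\notin U(w)$. By (7), a given $w$ is the end of at most $3F$ blocked exits of $v$, and of at most $3F\Delta$ blocked exits as $v$ varies.

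For a center $z$, at most $215F\Delta+3F(\Delta+1)\le d\Delta/2$ exits of $v$ therefore end in $N[z]$. By (5), either $\rho(v,z)\le2d$ or $\rho(v,z)\ge\Delta+1-2d$. Consequently, for every core $Q$,

$$v\text{ lean},\quad v\notin Q,\quad u\in Q\quad\Longrightarrow\quad\rho(u,v)\ge\Delta/2. \tag{9}$$

Let $S$ be the set of poor vertices outside the cores, $T$ the set of colored core vertices which are not mobile, and $j$ the number of jammed pairs. Then $|T|\le Dj$. Put $\Sigma=\sum_{v\in S}\sigma(v)/\Delta$, so that $\Sigma\ge d|S|$.

Consider a blocked exit $(u,w)$ of $v\in S$. The vertex $u$ is lean. If $w\notin S\cup T$, then $w$ is mobile in some core $Q$, and there are three cases.

- $u\notin Q$. By (9) and the absence of (F3) at $u$, this accounts for at most $F\Delta$ exits of $v$.
- $u\in Q$ is mobile. By (9) and the absence of (F3) at $v$, the same bound holds.
- $u\in T$. As $v$ varies, a given $u$ occurs in at most $\sigma(u)\le D\Delta$ exits.

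Summing over $v\in S$ gives

$$\Sigma\le217F|S|+3F(|S|+|T|)+D|T|.$$

Since $220F|S|\le0.22\,\Sigma$, we obtain $\Sigma\le2D|T|$.

If $(Q,a)$ is jammed, the absence of (F4) shows that at least $\Delta/100$ edges join $Q$ to vertices of color $a$ in $(S\cup T)\setminus Q$. A vertex $v\in S$ has at most $2\sigma(v)/\Delta$ neighbors in cores, by (9). A vertex of $T$ has at most $D$ neighbors in other cores. Thus

$$j\Delta/100\le2\Sigma+D|T|\le5D^2j.$$

This forces $j=0$, and then $T$ and $S$ are empty. Assertion (a) follows. All colored core vertices are mobile, so (b) is the absence of (F4). ■

## 4 Properties (R1) and (R2) on color classes and dense graphs

**Proposition 2** *Property (R1) holds.*

*Proof.* We may assume that $G$ is regular. We apply Proposition 1 with the $K-1$ colors other than $a$, taking for $W$ the vertices which currently carry them. Each of its steps requires uncoloring at most $\Delta$ further vertices.

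First we describe an operation on one core $Q$. Suppose that $Q$ is partitioned into $K$ independent sets, possibly empty, and that one of them, $A$, has no neighbor of color $a$ in another core.

Apply Proposition 1. Then uncolor $Q$ and all its neighbors outside the cores, which are fewer than $\Delta^{3/2}$ vertices in all. Give $A$ the color $a$. Allow each of the other $K-1$ sets the colors other than $a$ which are absent from its neighbors in other cores. A set is refused at most $D^2$ of these $K-1$ colors, and a color is refused to fewer than $\Delta/100$ sets. Hall's theorem gives a perfect matching, which colors $Q$ properly.

The remaining uncolored vertices lie outside the cores. Color them one at a time, applying Proposition 1(a) before each. We reach a proper coloring with $Q^a=A$, and the vertices of color $a$ in other cores are unchanged.

Now form an auxiliary graph with one part for each core. That part consists of the $K$ classes of $x$ and the $K$ classes of $y$ in the core, regarded as $2K$ distinct objects. Join two objects in different parts if an edge of $G$ joins them. The degrees are at most $2D^2$.

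The classes of color $a$ in $x$ and in $y$ form two independent transversals. By the theorem of Buys et al., they are joined by changes in one part at a time. The operation above realizes each change. We reach a coloring whose class of color $a$ agrees with that of $y$ on all cores.

Any vertex of color $a$ outside $y^{-1}(a)$ now lies outside the cores. Uncolor such vertices one at a time, and give each another color by Proposition 1(a). Finally recolor the rest of $y^{-1}(a)$ with $a$. ■

The next lemma adapts the strong coloring argument of (Aharoni et al., 2007) to allow forbidden colors.

**Lemma 4** *Let a graph with degrees at most $n/10$ be partitioned into independent parts of size $n\ge10$. There are $n$ colors. Suppose that each vertex forbids at most $n/5$ colors, and that each color is forbidden at no more than $n/5$ vertices of each part. Then there is a proper coloring which is bijective on each part and respects these prohibitions.*

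*Proof.* Take a largest proper partial coloring which is injective on each part and respects the prohibitions. Suppose that $v_0$ is uncolored, and let $a$ be a color missing from its part. Let $v_1,v_2,\dots$ be the vertices of color $a$.

For $i\ge0$, call $u\ne v_i$ in the part of $v_i$ a *candidate* if $a$ is allowed at $u$, and the color of $u$, if any, is allowed at $v_i$ and absent from its neighbors. Each of these parts has at least $n/2-1$ candidates.

Fix a candidate $u_0$ in the part of $v_0$. In the other parts, discard its neighbors and, if it is colored, the vertices of its color. At least $n/5$ candidates remain in each, so Haxell's theorem gives independent candidates $u_1,u_2,\dots$.

For all $i\ge0$, give $u_i$ the color $a$ and give $v_i$ the former color of $u_i$, leaving $v_i$ uncolored if $u_i$ was. The result is proper, because $v_1,v_2,\dots$ are independent and none receives the new color of $v_0$. It colors one more vertex, a contradiction. ■

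**Proposition 3** *Property (R2) holds.*

*Proof.* Let $W$ be the set of vertices of degree at least $K$ in $G[V']$. These vertices are dense, so they lie in cores. Let $x,y$ be proper colorings of $G[W]$. After passing to equivalent colorings, both satisfy Proposition 1(b).

For each core, take the $K$ classes of $x$ as the vertices of one part. Join classes in different cores if an edge joins them. Forbid a color at a class if $x$ or $y$ uses it on a neighbor of that class in another core. The degrees are at most $D^2$, each class forbids at most $2D^2$ colors, and each color is forbidden at most $\Delta/50$ times in a part.

Lemma 4 gives a coloring $y'$. We can pass from $x$ to $y'$, and from $y'$ to $y$, one core at a time while remaining proper. Thus all proper colorings of $G[W]$ are joined by steps changing at most $2\Delta$ vertices.

Vertices of $V'\setminus W$ can always be colored greedily. To make one of these steps in $G[V']$, uncolor the changing vertices and their neighbors outside $W$, make the step, and complete greedily. At most $3\Delta^2$ vertices are uncolored.

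Once the coloring agrees with the target on $W$, give the other vertices their target colors in turn. Each time, uncolor the conflicting neighbors first and recolor them greedily afterwards. A vertex which already has its target color is never in conflict. ■

## 5 Property (R3) on the reference coloring

In this section, centers and cores are defined with $\varepsilon=10^{-11}$, and $\kappa\le10^{-9}d$. The *block* of a center $z$ is

$$B=\{v:\rho(v,z)\le\Delta/100\}.$$

The blocks are disjoint and contain the cores. By (6), $|N[z]\setminus B|\le100d$ and $|B\setminus N[z]|\le2d$. Hence at most $103d\Delta$ edges leave $B$, and at most $\Delta/100+100d$ of them start at any one vertex of $B$.

Since $G$ is $K$-colorable, we can partition each block into $K$ independent *classes*, possibly empty. Choose a partition minimizing the sum of the squared sizes. Call a class *large* if it has at least two vertices.

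If there is a large class, no class is empty. As $|B|-K\le3d$, there are at most $3d$ large classes, containing at most $6d$ vertices. By minimality, a vertex in a class of size at least three is adjacent to every singleton class, so it has at most $4d$ neighbors outside $B$. It follows that every class sends at most $\Delta/40$ edges out of its block.

A *unit* is a class, or a single vertex outside the blocks. A unit outside $B$ is *heavy* for $B$ if it sends at least $\Delta^{0.9}$ edges to $B$. At most $\Delta^{0.6}$ units are heavy for a given block, and at most $\Delta^{0.6}$ of its own classes are heavy for some block. A unit is heavy for at most $\Delta^{0.1}$ blocks.

Define a graph $\mathcal U$ on the units. Two units are adjacent if an edge of $G$ joins them, if they belong to the same block, or if they are heavy for the same block. The last rule adds at most $\Delta^{0.7}$ neighbors to a unit, and all degrees are at most $2\Delta$.

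**Lemma 5** *Suppose that $v$ lies outside the cores and that $N(v)$ meets at least $K$ units. Then at least $d\Delta/10$ pairs of these units are nonadjacent in $\mathcal U$.*

*Proof.* Let $N'\subset N(v)$ contain one vertex from each of these units. It omits at most $\kappa$ vertices of $N(v)$.

*Case 1.* Some center $z$, with block $B$, has $t=|N[v]\cap N[z]|\ge\Delta^{0.7}$. Put $\rho=\Delta+1-t$, which exceeds $100d$. Let $A$ consist of the vertices of $N'\cap N[z]\cap B$ which form singleton classes heavy for no block. Let $A'=N'\setminus(N[z]\cup B)$. The bounds above give $|A|\ge t/2$ and $|A'|\ge\rho/2$. Hence $|A||A'|\ge12d\Delta$.

If the units of $u\in A$ and $u'\in A'$ are adjacent, an edge of $G$ joins $u$ to the unit of $u'$. This edge either leaves $N[z]$, or ends at one of the at most $2d$ vertices of $N[z]$ in other blocks. There are at most $3d\Delta$ such edges, which leaves enough pairs.

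*Case 2.* Otherwise $|N[v]\cap B|\le2\Delta^{0.7}$ for every block. The set $N'$ contains at least $\sigma(v)/2-\kappa\Delta$ pairs nonadjacent in $G$. When such a pair has adjacent units, charge it to a member lying in a block, if there is one. If there is none, both members are heavy for some block, and we charge either.

A vertex $u$ in a block receives at most $\Delta/40+3\Delta^{0.7}$ charges and has $\rho(u,v)\ge0.9\Delta$. A heavy vertex outside the blocks receives at most $\Delta^{0.7}$ charges and has $\rho(u,v)\ge\Delta^{0.9}/2$. So each $u$ receives at most $\rho(u,v)/10$ charges. At least $0.4\,\sigma(v)-\kappa\Delta\ge d\Delta/10$ pairs remain. ■

**Lemma 6** *Let $\ell=\lfloor\Delta/1000\rfloor$. There is a proper partial coloring of $\mathcal U$ with colors $1,\dots,\ell$ such that:*

(a) *for each $v$ as in Lemma 5, at least $\kappa+1$ colors are repeated on $N(v)$;*

(b) *for each block $B$ and color $a$, the units of color $a$ which lie outside $B$ and are not heavy for it send at most $\Delta/1000$ edges to $B$.*

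*Proof.* Activate each unit for each color independently with probability $1/\Delta$. A unit takes the first color for which it is activated, provided that none of its neighbors is activated for that color. Otherwise it stays uncolored.

Fix $v$, and let $\mathcal P$ be the set of nonadjacent pairs in Lemma 5. A pair is *spoiled* once one of its units has been activated. The final number of spoiled pairs is bounded by a sum of independent terms of size at most $\Delta$, with total mean at most $|\mathcal P|/500$. It exceeds $|\mathcal P|/2$ with probability $e^{-\Omega(d)}$.

Reveal the colors in order. A color *succeeds* if it activates both units of an unspoiled pair, and no other unit which meets $N(v)$ or is adjacent to that pair. It is then repeated on $N(v)$. These events are disjoint for different pairs. While at least half the pairs are unspoiled, the conditional probability of success is therefore at least

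$$\frac{d\Delta}{20}\,\Delta^{-2}\left(1-\frac1\Delta\right)^{5\Delta}\ge\frac d{3000\Delta}.$$

A binomial variable with $\ell$ trials and this success probability has mean at least $3\cdot10^{-7}d>2(\kappa+1)$. So (a) fails at $v$ with probability $e^{-\Omega(d)}$.

The count in (b) is bounded by a sum of independent terms of size at most $\Delta^{0.9}$, with total mean at most $103d$. So (b) fails at $(B,a)$ with probability $e^{-\Omega(\Delta^{0.1})}$.

Each of these events shares activation variables with only $\Delta^{O(1)}$ others. The local lemma applies. ■

**Proposition 4** *Property (R3) holds.*

*Proof.* Start from Lemma 6. For each $a\le\ell$ in turn, we place $a$ in all blocks which have no class of that color.

At most one unit of color $a$ is heavy for such a block $B$. It has at least $\Delta/100-100d$ non-neighbors in $B$. For a vertex outside the blocks this follows from the definition of $B$, and for a class it follows from the bound $\Delta/40$. If there is no such unit, start with all of $B$.

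From these vertices discard those in large classes, those already colored, those adjacent to another unit of color $a$, and those with more than $\Delta/1000$ neighbors outside $B$. This removes at most $6d+\ell+\Delta/1000+103000d$ vertices, and leaves at least $\Delta/200$. Haxell's theorem, applied to the edges between blocks, selects an independent set with one such vertex in each of these blocks. Give it the color $a$.

Each block now has $n=K-\ell$ uncolored classes. Apply Lemma 4 to them, with the edges of $G$ between blocks and the colors $\ell+1,\dots,K$. Forbid the colors above $m$ at large classes. The hypotheses hold because $\Delta/40\le n/10$, $K-m\le n/5$ and $3d\le n/5$. This colors all blocks.

Define the *surplus* of $v$ as the number of its neighbors with color at most $m$, minus the number of distinct colors they carry. Every vertex outside the cores now has surplus at least $\kappa+1$. If its neighborhood meets at least $K$ units, this is Lemma 6(a). Otherwise it holds because all large classes have colors at most $m$. Every remaining vertex thus sees at most $K-1$ colors however the others are colored, and we complete the coloring greedily.

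As long as some vertex of color above $m$ can be properly given a color at most $m$, do so. No surplus decreases. At the end, each vertex of color above $m$ sees all the first $m$ colors. If it lies outside the cores, it has at least $m+\kappa+1$ neighbors with those colors, and so fewer than $K-m$ other neighbors. By Lemma 1, every vertex with $\sigma(v)>10^{-8}\Delta^{3/2}$ lies outside the cores.

Finally, lower the color of any vertex as long as this can be done properly. The set of vertices with color above $m$ does not grow, so both parts of (R3) hold at the end. ■

## 6 Main results

From now on $\Delta\ge2$ and $K\ge2$ are arbitrary.

**Theorem 1** *There is an absolute constant $\gamma>0$ such that every $K$-colorable graph with degrees at most $\Delta$ satisfies*

$$\Gamma(G,K)\le\Delta^3\qquad\text{whenever }K\ge\Delta-\gamma\sqrt\Delta.$$

*Moreover, $\Gamma\le4\Delta$ if $K=\Delta$, and $\Gamma\le1$ if $K>\Delta$.*

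*Proof.* It is enough to join two proper colorings. Indeed, deleting the monochromatic edges of $x$ makes $x$ proper, and restoring them adds at most $J(x)$ along any path. The first two cases below are variants of familiar greedy arguments.

*Case $K>\Delta$.* We give a vertex $v$ its target color $b$ without changing any vertex which already has its own. If a neighbor $w$ has color $b$, recolor $w$ with a color other than $b$ which is absent from $N(w)\setminus\{v\}$. Only $vw$ can become monochromatic. If it does, recolor $v$ properly. Repeat until $v$ can take $b$.

*Case $K=\Delta$.* Treat one connected component at a time. Order its vertices so that every final segment is connected, and keep the last vertex uncolored. To give the next vertex $v$ its target color $b$, uncolor it, but count it as having color $b$ when choosing other colors.

If a neighbor $w$ has color $b$, uncolor $w$ and follow a shortest route from $w$ to the last vertex through later vertices. At each step, uncolor the next vertex and color the current one, which has at most $\Delta-1$ other neighbors. This reduces the number of neighbors of $v$ with color $b$. When none remain, color $v$. The two colorings are thus 4-linked.

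*Case $K<\Delta$.* Choose $\gamma\le10^{-20}$ so small that $1\le\kappa\le\gamma\sqrt\Delta$ forces $\Delta/10$ to be large enough for Sections 2–5. We may assume that $G$ is regular. Let $y$ be given by (R3), and let $G_j$ be induced by $\{y>j\}$. Its degrees are at most $\Delta-j$.

Start from any proper coloring. For $j=1,\dots,m$, apply (R1) in $G_{j-1}$, with colors $j,\dots,K$ and $a=j$. This is allowed because the degree bound stays at least $\Delta/10$, while its difference from the number of colors stays $\kappa$. We reach a coloring with the same first $m$ classes as $y$.

Embed $G_m$ as an induced subgraph of a $(\Delta-m)$-regular graph. A vertex of degree at least $K-m$ in $G_m$ acquires at most $\kappa$ new neighbors. By (R3), its value of $\sigma$ in the new graph is at most

$$10^{-8}\Delta^{3/2}+2\kappa\Delta\le10^{-6}(\Delta-m)^{3/2}.$$

So (R2) applies. Since $3(\Delta-m)^2\le\Delta^2$, every proper coloring is $\Delta^2$-linked to $y$. ■

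**Theorem 2** *Suppose that $2\le K\le\Delta$ and $(\Delta-K+1)^2\ge K$, as is the case when $2\le K\le\Delta-\sqrt\Delta$. There are $\eta=\eta(\Delta,K)>0$ and arbitrarily large graphs with degrees at most $\Delta$ having two proper colorings between which every path reaches $J\ge\eta|V|$.*

*Proof.* Take a cubic graph on $n$ vertices in which every bisection cuts at least $\eta_0n$ edges. Such graphs exist for an absolute $\eta_0>0$ and arbitrarily large even $n$ (Bollobás, 1988). Replace each edge $ij$ by a clique on $K-1$ new vertices, all joined to $i$ and $j$. This forces $i$ and $j$ to have the same color.

If a vertex has degree $g>\Delta$, replace it by $\kappa+2$ independent copies, all joined to a new clique on $K-1$ vertices. Distribute as many of its former edges as possible among the first $\kappa+1$ copies, at most $\kappa+1$ to each. Give the rest to the last copy. That copy has degree

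$$K-1+\bigl(g-(\kappa+1)^2\bigr)^+<g,$$

and all other new vertices have degree at most $\Delta$.

Repeating this replaces each original vertex $i$ by a gadget of bounded size. In any proper coloring of the gadget, all copies of $i$ have the same color. The resulting graph has $O(n)$ vertices. Mark one copy of each $i$.

There is a proper coloring in which all copies have color 1, and another in which they all have color 2. On a path between them, at some time exactly $n/2$ marked vertices have color 1. For each edge $ij$ of the resulting bisection, a monochromatic edge lies in the gadget of $i$, lies in the gadget of $j$, or meets the clique of $ij$. Each monochromatic edge is counted at most three times. Hence $J\ge\eta_0n/3$. ■

**Theorem 3** *Consider the chain (1)–(2), for either problem **[S]** or **[M]**.*

(a) *If $K\ge\Delta-\gamma\sqrt\Delta$ and $c<\Delta^{-3}$, the chain is strongly ergodic for every $K$-colorable graph with degrees at most $\Delta$ and every $H$. If $K>\Delta$, the condition $c<1$ suffices.*

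(b) *On the graphs of Theorem 2, strong ergodicity fails for every $H$ as soon as $c>1/(\eta|V|)$.*

*Proof.* (a) We show that $c\Gamma<1$ suffices, by the method of (Holley and Stroock, 1988). Since $\beta_k=o(\log k)$, we have $\pi_k(x)=k^{-cJ(x)+o(1)}$.

Fix $y\in E_c$, and join each $x$ to $y$ by a path on which $J\le J(x)+\Gamma$. Every step $(x',x'')$ of this path satisfies $\pi_k(x')P_k(x',x'')\ge\pi_k(x)k^{-c\Gamma-o(1)}$. Apply the Cauchy–Schwarz inequality along these paths in

$$\operatorname{Var}_{\pi_k}g\le\sum_x\pi_k(x)\,(g(x)-g(y))^2.$$

It shows that the spectral gap of $P_k$ is at least $k^{-c\Gamma-o(1)}$. Also $P_k(x,x)\ge1/K$, so all eigenvalues are at least $-1+2/K$.

By monotonicity,

$$0\le\beta_{k+1}-\beta_k\le(\beta_{k+1}\lambda_{k+1}-\beta_k\lambda_k)/\lambda_1=O(1/k).$$

Hence $\pi_{k+1}/\pi_k=1+O(1/k)$. Let $\mu_k$ be the law of the chain at time $k$, and put $\chi_k=\|\mu_k/\pi_k-1\|_{L^2(\pi_k)}$. For $c\Gamma<\alpha<1$ and large $k$, we obtain

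$$\chi_{k+1}\le(1-\tfrac12k^{-\alpha})\chi_k+O(1/k).$$

So $\chi_k\to0$ for every starting time, uniformly in the initial law. This gives (3), and Theorem 1 concludes.

(b) Put $h=\eta|V|$. Let $A$ be the component of $\{J<h\}$ containing one of the two colorings, and let $\bar A$ consist of $A$ and its neighbors in $E$. Rejecting moves out of $\bar A$ gives a constrained Metropolis chain with invariant laws $\bar\pi_k=\pi_k(\cdot\mid\bar A)$. Proposition 1 of (Yao, 2000) states that, for both problems, such laws satisfy $\sum_k\|\bar\pi_{k+1}-\bar\pi_k\|<\infty$.

Start this chain from $\bar\pi_m$ at time $m$. Couple it with a process whose law is corrected from $\bar\pi_k$ to $\bar\pi_{k+1}$, by an optimal coupling, before each transition. The probability that the chain is ever outside $A$ is at most

$$\sum_{k\ge m}\bigl(\|\bar\pi_{k+1}-\bar\pi_k\|+\bar\pi_k(\bar A\setminus A)\bigr).$$

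Since $\bar\pi_k(\bar A\setminus A)\le k^{-ch+o(1)}$ and $ch>1$, this is less than $1/3$ for large $m$. While in $A$, the restricted chain moves as the original one does. The same argument applies to the component of the other coloring, which is disjoint from $A$. This contradicts (3). ■

Two limits of these results should be noted. They give no bound, uniform in $|V|$, on the time needed to approach $\pi_\infty$. They also locate the transition in $\Delta-K$ only up to a constant factor. The theorem of Molloy and Reed suggests that the condition in Theorem 2 is essentially exact for large $\Delta$, but we have not proved this.
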